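\documentclass{elsart}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\Kscr}{{\mathcal K}}
\newcommand{\Zscr}{{\mathcal Z}}
\newcommand{\Gscr}{{\mathcal G}}

\begin{document}

\begin{frontmatter}

\title{How much mixing within classes does localization on a Bethe lattice survive?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Anderson model on a rooted regular tree, with site energies uniform in $[-1,1]$ and nonzero hopping below the classical bound for localization. Each generation is regarded as a class of many--body states and receives an independent GOE matrix whose norm is exponentially small in the class index $m$. Let $\gamma_m$ be the size of its matrix elements times the number of states in the class. We prove that the spectrum remains pure point if $\gamma_m=O(m^{-3})$. If $\gamma_m\to\infty$, however slowly, no eigenvalue is left in $(-1,1)$. If $\gamma_m\ge m^8$, the spectrum in $(-1,1)$ is purely absolutely continuous. Thus a compact random perturbation creates extended states at arbitrarily strong disorder. The main tool is an estimate, independent of the matrix dimensions, on how a wave function divides its weight between two weakly mixed classes.
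\end{abstract}

\end{frontmatter}

A system of interacting fermions can be pictured as one particle moving in Fock space. The configurations fall into classes of increasing complexity, their number grows rapidly from class to class, and a two--body force connects only nearby classes. Whether a simple configuration eventually dissolves among the complicated ones is then a problem of Anderson localization.

Two tractable versions of this problem give opposite answers. Altshuler, Gefen, Kamenev and Levitov~\cite{agkl} replaced Fock space by a Bethe lattice whose generations are the classes, and found localization at weak coupling. Rupp, Weidenm\"uller and Richert~\cite{rwr} represented each class by a matrix from the Gaussian Orthogonal Ensemble (GOE). Their sigma model predicts delocalization when the level density grows faster than linearly with the class index. They pointed to the interaction between states of the same class, which the first model omits and the second may overstate. Here we make the strength of that interaction a parameter. We keep the Bethe lattice, in its localized phase, and add a weak GOE matrix to each class.

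For the Bethe lattice alone, localization at strong disorder goes back to Ref.~\cite{aat} and was proved in Ref.~\cite{am}. Absolutely continuous spectrum is known at weak disorder~\cite{klein}, through resonances~\cite{aw13}, and, for large branching number, up to a mobility edge~\cite{al}. The closest geometry we know is that of Froese, Hasler and Spitzer~\cite{fhs}. They join all sites of a generation by equal deterministic weights and obtain absolutely continuous spectrum at weak disorder.

A single class with a weak GOE is the Rosenzweig--Porter model~\cite{rp}. Its eigenvectors begin to mix when the matrix elements reach the level spacing~\cite{kkca,vsw1,benigni}. The recent Ref.~\cite{ceh} treats an arbitrary matrix plus one Wigner matrix, and Ref.~\cite{syy} proves equal sharing of weight among finitely many coupled Wigner blocks of full strength. These results concern finite matrices and do not determine the spectral type of an infinite chain of classes. For a different hierarchy of GOE matrices, the ultrametric ensemble, continuous spectrum was obtained in Ref.~\cite{vsw2}. We know of no earlier proof that mixing of vanishing norm turns a localized Anderson model into one with absolutely continuous spectrum.

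We now define the model. Every site of a rooted tree has $K\ge2$ children. Class $m\ge0$ consists of the $N_m=K^m$ sites at distance $m$ from the root, and $P_m$ projects onto it. We write $e_x$ for the basis vectors and $T$ for the adjacency matrix. The Hamiltonian is
\begin{equation}
H=V+\tau T+W,\qquad W=\bigoplus_m\sigma_m\Xi_m .
\end{equation}
The site energies $V_x$ are uniform in $[-1,1]$. The GOE matrix $\Xi_m$ acts in class $m$ and has variance $1$ off the diagonal and $2$ on it. All these variables are independent. The numbers $\tau>0$ and $\sigma_m\ge0$ are assumed to satisfy
\begin{equation}
q:=\frac{\tau^s}{1-s}<\frac1K,\qquad \sigma_m=O\big(N_m^{-1/2-\vartheta}\big)
\label{assume}
\end{equation}
for some $s\in(0,1)$ and $\vartheta\in(0,\frac12]$. The first condition is the classical sufficient condition for localization at $W=0$. It holds if $\tau<1/e$ and $eK\tau\ln(1/\tau)<1$. The second makes $\|P_mW\|$ decay exponentially, so that $W$ is almost surely compact. We measure the mixing by
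\[
\gamma_m=\sigma_mN_m ,
\]
which is twice the ratio of a matrix element to the mean spacing of the site energies in class $m$. The spectral measure of $H$ at $e_x$ is denoted by $\mu_x$.

Three questions arise. (i) How much mixing leaves the spectrum pure point? (ii) How much removes the localized states? (iii) When does the spectrum become absolutely continuous?

\medskip\noindent{\bf Theorem.} {\it Assume (\ref{assume}). The following statements hold almost surely.

(i) If $\gamma_m=O(m^{-3})$, then $H$ has pure point spectrum.

(ii) If $\gamma_m\to\infty$, then $H$ has no eigenvalue in $(-1,1)$.

(iii) If $\gamma_m^{-1/7}$ is summable over large $m$, then every $\mu_x$ is equivalent to Lebesgue measure on $(-1,1)$. In particular, the spectrum covers this interval and is purely absolutely continuous there.}
\medskip

For $\sigma_m=N_m^{-\kappa}$ with $\kappa>\frac12$, the critical exponent is therefore $\kappa=1$, for all $K$ and $\tau$ allowed by (\ref{assume}).

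The idea behind (ii) and (iii) is that a wave function has nearly the same mean intensity per site in two neighboring classes. We first prove this for two GOE blocks added to a general matrix. We then check the hypotheses on the tree, and finally sum the errors over the classes. Throughout, $c$ and $C$ are positive constants whose values may change, and $\C_+$ is the open upper half plane.

Consider a finite--dimensional real space split into two coordinate blocks, with projectors $\Pi_1,\Pi_2$. A pair $z=(z_1,z_2)$ is identified with the matrix $z_1\Pi_1+z_2\Pi_2$. Let $X$ be a fixed real symmetric matrix and $\Xi$ the direct sum of two independent GOE matrices, normalized as above. Put
\[
Y=X+\Xi,\qquad M(z)=(X-z)^{-1}.
\]
Given $\omega\in\C_+^2$, let $b=\im\omega$, and define the imbalance of a vector $\psi\neq0$ by
\[
\beta(\psi)=\frac{|\rho_1/b_1-\rho_2/b_2|}{\rho_1/b_1+\rho_2/b_2},\qquad \rho_i=|\Pi_i\psi|^2 .
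\]

\medskip\noindent{\bf Proposition 1.} {\it For every $c_0\in(0,1)$ there are $\delta_0>0$ and a compact $\Kscr\subset\C_+^2$ with the following property. Let $0<\delta\le\delta_0$, $\gamma\ge\delta^{-7}$, $b_i\ge c_0\gamma$ and $|\omega_i|\le\gamma/c_0$, and suppose that for $i=1,2$
\begin{equation}
\sup_{z\in\gamma\Kscr}|\tr\Pi_iM(z)-\omega_i|\le\delta^2\gamma,\qquad
\|\Pi_1M(\omega)\Pi_2\|_\HS\ge c_0 .
\label{hyp}
\end{equation}
Fix a real vector $f$. Then, with probability at least $1-\delta$, every real $\psi\ne0$ with $Y\psi\in\R f$ has $\beta(\psi)\le\delta$.}
\medskip

The first hypothesis says that $\omega$ is the self--energy produced by $\Xi$. The second says that the conductance between the blocks is of order $\gamma^2$. The dimensions do not appear.

{\it Proof.} Let $\Kscr=\{z:\im z_i\ge c_0/2,\ |z_i|\le2A\}$, with $A\ge1/c_0$ chosen in Step 3. Constants depend only on $c_0$. The resolvent $R$ of a real symmetric matrix at $z\in\C_+^2$ obeys $\im R=R^*(\im z)R$. Hence
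\begin{equation}
\|R\|\le\frac1{\min_i\im z_i},\qquad \|R\|_\HS^2\le\frac{\im\tr R}{\min_i\im z_i}.
\label{ward}
\end{equation}
On $\gamma\Kscr$ we thus have $|\tr\Pi_iM|\le C\gamma$, $\|M\|\le C/\gamma$ and $\|M\|_\HS\le C$, with $C$ independent of $A$. Put
\[
\eta=\delta^5\gamma\ge\delta^{-2},\qquad \Phi(z)=-\tfrac12\re(z_1^2+z_2^2)-\ln|\det(X-z)| .
\]
Steps 1--3 show that, with probability at least $1-\delta^5$,
\begin{equation}
\beta(\phi)\le\delta/2\quad\text{for all real unit vectors $\phi$ with }|Y\phi|\le\eta .
\label{near}
\end{equation}
They remain valid if both bounds in (\ref{hyp}) are weakened by a factor $2$.

{\it Step 1: the determinant.} For $0\le u\le1$ let
\[
R_u=(X+\sqrt u\,\Xi-(1-u)\omega-i\eta)^{-1},\qquad g_j=\tr\Pi_jR_u,\qquad \bar g_j=\E g_j .
\]
Suppose that $|\bar g_j-\omega_j|\le\delta\gamma$ for both $j$. By (\ref{ward}) and the Gaussian Poincar\'e inequality,
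\begin{equation}
\E\|R_u\|_\HS^2\le C\gamma/\eta,\qquad \E|g_j-\bar g_j|^2\le C\gamma/\eta^3 .
\label{var}
\end{equation}
The point $z=i\eta+(1-u)\omega+u\bar g$ lies in $\gamma\Kscr$. With $M=M(z)$ we have $R_u=M-M(\sqrt u\,\Xi+u\bar g)R_u$, and Gaussian integration by parts gives
\[
\bar g_j-\tr\Pi_jM=u\sum_k\E\big[(g_k-\bar g_k)\tr(\Pi_jM\Pi_kR_u)+\tr(\Pi_jM\Pi_kR_u\Pi_kR_u)\big].
\]
By (\ref{var}) the right side is $O(\gamma/\eta^2)$, so in fact $|\bar g_j-\omega_j|\le C\delta^2\gamma$. This bound holds at $u=0$, and by continuity for all $u$. Another integration by parts gives
\begin{align*}
\frac{d}{du}\E\ln|\det R_u^{-1}|
&=\tfrac12\re\sum_j\big[\omega_j^2-\E(g_j-\omega_j)^2-\E\tr(\Pi_jR_u\Pi_jR_u)\big]\\
&=\tfrac12\re(\omega_1^2+\omega_2^2)+O(\delta^4\gamma^2).
\end{align*}
At $u=0$, dropping $i\eta$ changes the logarithm by $O(\gamma\eta)$. Therefore $\ln|\det(Y-i\eta)|$ has mean $-\Phi(\omega)+O(\delta^4\gamma^2)$. Its variance is at most $C\gamma/\eta$, again by the Poincar\'e inequality. Chebyshev's inequality shows that, outside an event of probability $\delta^6$,
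\begin{equation}
\ln|\det(Y-i\eta)|\le-\Phi(\omega)+\delta^3\gamma^2,\qquad \im\tr(Y-i\eta)^{-1}\le C\gamma .
\label{good}
\end{equation}

{\it Step 2: one unbalanced vector makes an integral large.} Let $p_v$ be the centered Gaussian density with covariance $v=(v_1,v_2)$. Put $\lambda^2=C_1\gamma/\delta^2$, with $C_1$ large, and
\[
\mathcal B=\{\psi:\lambda/2\le|\psi|\le2\lambda,\ \beta(\psi)\ge\delta/4\},\qquad
\Zscr=\int_{[\eta/2,\eta]^2}dv\int_{\mathcal B}d\psi\;p_v(Y\psi).
\]
The function $p_v(Y\psi)e^{-\psi\cdot v\psi/2}$ equals $|\det(Y-iv)|^{-1}$ times the density of a centered Gaussian measure with inverse covariance $Yv^{-1}Y+v$. This matrix lies within a factor $2$ of $(Y^2+\eta^2)/\eta$. On the event (\ref{good}), the Gaussian measure therefore gives mass at least $\frac12$ to a centered ball of radius $C\sqrt\gamma$.

Suppose that $\phi$ violates (\ref{near}). Since $\beta$ is homogeneous of degree zero and Lipschitz on the unit sphere, the ball translated by $\lambda\phi$ lies in $\mathcal B$ when $C_1$ is large. By symmetry and Jensen's inequality, the translated ball has mass at least $\frac12e^{-2\eta\lambda^2}$. Moreover, $|\det(Y-iv)|$ increases with each $v_j$, its logarithmic derivative being $\im\tr\Pi_j(Y-iv)^{-1}$. So if (\ref{good}) holds and (\ref{near}) fails, then
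\begin{equation}
\Zscr\ge\exp\big(\Phi(\omega)-C\delta^3\gamma^2\big).
\label{lower}
\end{equation}

{\it Step 3: the mean of the integral is small.} The vector $\Pi_j\Xi\psi$ is Gaussian with covariance $\rho_j\Pi_j+\Pi_j\psi\psi^T\Pi_j$. Hence
\[
\E\,p_v(Y\psi)=\int_{\R^2}\frac{da}{2\pi}\,e^{-|a|^2/2}\,p_d\big((X-a)\psi\big),\qquad d_j=v_j+\rho_j .
\]
We change variables from $v$ to $d$ and integrate over $\psi$ first. Since $\eta\ll\delta\lambda^2$, all values of $d$ that occur satisfy
\begin{equation}
d_j\le5\lambda^2,\qquad \big|\ln(d_1b_2/d_2b_1)\big|\ge\delta/4 .
\label{drange}
\end{equation}
Of the constraints on $\psi$ we retain only $\rho_j\le d_j$. For any $y\in(0,\infty)^2$ their indicator is at most $\exp[\frac12\sum_jy_j^2(1-\rho_j/d_j)]$. The integral over $\psi$ is thus at most $e^{|y|^2/2}\Delta^{-1/2}$, where
\[
\Delta=\det d\,\det\big((X-a)d^{-1}(X-a)+y^2d^{-1}\big).
\]

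To evaluate $\Delta$, put $z=a+iy$, $D=d/y$, $t=\ln(D_1/D_2)$ and $B=y^{-1/2}(X-a)y^{-1/2}$. The matrix $S=(B+i)(B-i)^{-1}=1+2iy^{1/2}M(z)y^{1/2}$ is unitary, and
\[
BD^{-1}B+D^{-1}=(B+i)\,\tfrac12\big(D^{-1}+S^*D^{-1}S\big)\,(B-i).
\]
By the cosine--sine decomposition, $S$ is a direct sum of plane rotations through angles $\theta_k$ and an identity, up to block--diagonal unitary factors. These factors commute with $D$. Computing the $2\times2$ determinants, we get
\[
\Delta=|\det(X-z)|^2\prod_k\big(1+\sin^2\theta_k\,\sinh^2(t/2)\big),
\]
where $\sum_k\sin^2\theta_k=\mathcal T(z):=4y_1y_2\|\Pi_1M(z)\Pi_2\|_\HS^2$. By concavity of the logarithm, the product is at least $\cosh(t/2)^{2\mathcal T(z)}$. The remaining integrand in $(a,d)$ is therefore at most
\begin{equation}
e^{\Phi(z)}\cosh(t/2)^{-\mathcal T(z)} ,
\label{integrand}
\end{equation}
and we may choose $y$ as a function of $a$.

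For $|a|\le A\gamma$ take $y=b$, and put $\alpha=a-\re\omega$. Since $\partial_{z_j}\ln\det(X-z)=-\tr\Pi_jM(z)$, the first hypothesis gives
\[
\Phi(z)\le\Phi(\omega)-\tfrac12|\alpha|^2+C\delta^2\gamma|\alpha|\le\Phi(\omega)-\tfrac14|\alpha|^2+C\delta^4\gamma^2 .
\]
The resolvent identity gives $\|M(z)-M(\omega)\|_\HS\le C|\alpha|/\gamma$. By the second hypothesis, $\mathcal T(z)\ge c\gamma^2$ when $|\alpha|\le c\gamma$. Using (\ref{drange}) for these $\alpha$, and the quadratic term for the others, we bound (\ref{integrand}) by $\exp(\Phi(\omega)-|\alpha|^2/8-c\delta^2\gamma^2)$.

For $|a|>A\gamma$ take $y_1=y_2=|a|/2$, so that $-\frac12\re(z_1^2+z_2^2)=-|a|^2/4$. We move from $\omega$ to $z^0=(iA\gamma,iA\gamma)$ and then to $z$, along straight segments. The constants in this paragraph are independent of $A$. The first segment changes $\ln|\det(X-\cdot)|$ by at most $CA\gamma^2$. By (\ref{ward}), $\|M(z^0)\|_\HS^2\le C/A$. Points $z'$ of the second segment satisfy $\|z'-z^0\|\le5\min_j\im z_j'$. The resolvent identity then gives $\|M(z')\|_\HS\le6\|M(z^0)\|_\HS$ and $|\tr\Pi_jM(z')|\le C\gamma+C|a|/A$. Altogether,
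\[
\Phi(z)-\Phi(\omega)\le-|a|^2/4+C|a|^2/A\le-|a|^2/8
\]
once $A$ is large.

Integration over $a$ and $d$ yields $\E\Zscr\le C\lambda^4\exp(\Phi(\omega)-c\delta^2\gamma^2)$. Since $\delta^2\gamma^2\ge\gamma^{12/7}$, Markov's inequality shows that (\ref{lower}) has probability at most $\delta^6$. This proves (\ref{near}).

{\it Step 4: the source.} We may assume $f\neq0$. Let $R=(Y-i\eta)^{-1}$ and $F=f\cdot Rf$, so that $\im F=\eta|Rf|^2$. Following Maurey and Pisier~\cite{pisier}, join $\Xi$ to an independent copy $\Xi'$ by the path $\Xi\cos\theta+\Xi'\sin\theta$. At each $\theta$ the velocity is a copy of $\Xi$ independent of the position. Hence $F$ moves with mean speed at most $C/\eta$ in the hyperbolic metric $|dF|/\im F$. So there is a deterministic $F_0\in\C_+$ within hyperbolic distance $1$ of $F$, except with probability $C/\eta$.

As $w$ runs through $\R\cup\{\infty\}$, the number $\im F_0/(F_0+w)$ traces a circle of diameter $1$. By Harnack's inequality, replacing $F_0$ by $F$ changes the distance between any two such points by at most a factor $e$. Thus there is a deterministic set of $C\delta^{-3}$ nonzero reals $w'$ such that, for every $w$, one of them satisfies
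\[
\eta\|R_w-R_{w'}\|=\im F\,\Big|\frac1{F+w}-\frac1{F+w'}\Big|\le\delta^3,\qquad R_w:=R-\frac{Rff^TR}{F+w}.
\]
Here $R_{w'}=(Y'-i\eta)^{-1}$ with $Y'=Y+ff^T/w'$. Adding $ff^T/w'$ to $X$ changes $M(z)$ by a matrix of rank one and norm at most $C/\gamma$. So (\ref{near}) holds for all these $Y'$, except with probability $C\delta^2$.

Now let $Y\psi=\ell f$ and $|\psi|=1$. Put $w=-f\cdot\psi/\ell$, or $w=\infty$ if $\ell=0$. Substitution shows that $\psi=-i\eta R_w\psi$. For the corresponding $w'$ we get $\psi\cdot\eta^2(Y'^2+\eta^2)^{-1}\psi\ge1-\delta^3$. Hence $\psi$ is within $C\delta^{3/2}$ of a unit vector $\phi$ with $|Y'\phi|\le\eta$, and $\beta(\psi)\le\delta$. \hfill$\Box$
\medskip

To apply Proposition 1 we need standard bounds of Wegner type, which we record with their short proof. Every finite matrix inverted below is almost surely invertible, because its determinant is a nonzero polynomial in the site energies.

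\medskip\noindent{\bf Lemma 2.} {\it Let $Q$ be a fixed finite complex symmetric matrix with $\im Q\ge0$, and $R=(V-Q)^{-1}$. Let $P$ project onto a set $\Lambda$ of $n$ sites, let $x\in\Lambda$, and let $\lambda\ge2$. Conditionally on the site energies outside $\Lambda$, we have $\E\im R_{xx}\le\pi/2$ and, with probability at least $1-C/\lambda$,}
\[
\|PRP\|_\HS\le\lambda n,\qquad |PRe_x|\le\lambda\sqrt n,\qquad \sum_{y\in\Lambda}|R_{yy}|\le\lambda n\ln(\lambda n).
\]

{\it Proof.} We have $R_{xx}=1/(V_x-\zeta)$, where $\im\zeta\ge0$ and $\zeta$ does not depend on $V_x$. This gives the first claim and $\Prob(|R_{xx}|>t)\le1/t$. Truncating at $t=\lambda n$ gives the bound on the sum. Next let $\epsilon=1/(\lambda n)$ and $R'=(V-Q-i\epsilon P)^{-1}$. Then $\epsilon\,\E|PR'e_y|^2\le\E\im R'_{yy}\le\pi/2$ for $y\in\Lambda$. Outside an event of probability $C/\lambda$ we thus have $\epsilon\|PR'P\|_\HS\le\frac12$ and $|PR'e_x|\le\frac12\lambda\sqrt n$. Now use $PR=(1+i\epsilon PR'P)^{-1}PR'$. \hfill$\Box$
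\medskip

We also use the bound of Ref.~\cite{am} for the Green function $G$ of $V+\tau T$ on a subtree,
\begin{equation}
\E|G_{xy}|^s\le q^{{\rm dist}(x,y)}/(1-s).
\label{fm}
\end{equation}
It follows by writing $G_{xy}$ as a product along the path from $x$ to $y$ and averaging the site energies in turn, since $\E|V_x-\zeta|^{-s}\le1/(1-s)$.

We return to the tree. Let $H^L$ be the restriction of $H$ to the classes $0,\dots,L$, and let $J_m(\psi)=|P_m\psi|^2/N_m$ be the mean intensity in class $m$. Fix $I=(-E_0,E_0)$ with $\frac12\le E_0<1$. From now on constants may depend on $I$ and on the parameters in (\ref{assume}).

\medskip\noindent{\bf Proposition 3.} {\it Assume (\ref{assume}). Put $\gamma=\min(\gamma_m,\gamma_{m+1}/K)$ and $\delta_m=\max(\gamma^{-1/7},m^{-2})$, and suppose that $\delta_m$ is below a suitable constant. Fix $L\ge2m$, $E\in I$, a site $o$ of class at most $L$, and a real symmetric matrix $Z$ acting in class $L$. With probability at least $1-2\delta_m$, every real $\psi$ with $(H^L+Z-E)\psi\in\R e_o$ satisfies}
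\begin{equation}
|J_m(\psi)-J_{m+1}(\psi)|\le\delta_m\big(J_m(\psi)+J_{m+1}(\psi)\big).
\label{balance}
\end{equation}

{\it Proof.} Let $\Pi_1=P_m$, $\Pi_2=P_{m+1}$, $\Pi=\Pi_1+\Pi_2$ and $\sigma=\gamma/N_m=\min(\sigma_m,\sigma_{m+1})$. Split $W=\sigma\Xi+W'$ into independent Gaussian parts, with $\Xi$ as in Proposition 1. Put $H'=H^L+Z-\sigma\Xi$, and let $\sigma X$ be the Schur complement of $H'-E$ on the two classes. Then
\[
M(z)=\sigma\,\Pi R\,\Pi,\qquad R=(H'-E-\sigma z)^{-1}.
\]
Eliminating the other classes from the equation for $\psi$ gives $(X+\Xi)\Pi\psi\in\R f$, with $X$ and $f$ independent of $\Xi$. It remains to verify (\ref{hyp}) with $b_1/b_2=N_m/N_{m+1}$. Below, $z/\gamma$ ranges over a fixed compact subset of $\C_+^2$.

{\it Step 1: the self--energy of a site is local.} Let $x$ lie in class $m$ or $m+1$, and let $x'$ be its first child. Define
\[
R_{xx}=1/(V_x-\zeta_x),\qquad u_x=R_{x'x}/R_{xx}.
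\]
Let $U$ be the ball of radius $r=\lfloor\theta m\rfloor$ about $x$, with $\theta$ a small multiple of $\vartheta$. Let $G$ be the Green function of $V+\tau T$ on $U$ at energy $E$, and define $\zeta_x^0,u_x^0$ from $G$ in the same way. None of these four quantities depends on $V_x$. We write $\approx$ for equality up to $e^{-cm}$ outside an event of probability $Ce^{-cm}$, and claim that
\begin{equation}
\zeta_x\approx\zeta_x^0,\qquad u_x\approx u_x^0 .
\label{local}
\end{equation}

Let $\tilde R$ be the resolvent obtained by deleting the rows and columns of $W'-\sigma z$ that belong to $U$. Let $R^c$ be the resolvent with $U$ removed altogether. By the Schur formula, $\tilde R_{UU}-R_{UU}=\tilde R_{UU}\Sigma R_{UU}$, where
\[
\Sigma=\big(W'-\sigma z-W'R^cW'-\tau W'R^cT-\tau TR^cW'\big)_{UU}.
\]
Let $\Lambda$ consist of the sites outside $U$ whose class differs from that of $x$ by at most $r+1$. Then $|\Lambda|\le CK^rN_m$. The entries of $W'$ in the rows of $U$ are independent of $R^c$, and their variances are at most $\bar\sigma^2=CK^{2r}N_m^{-1-2\vartheta}$. Given $R^c$, an entry of $\Sigma$ therefore has second moment at most a constant times
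\[
\bar\sigma^2+\bar\sigma^4N_m^2+\bar\sigma^4\Big(\sum_{y\in\Lambda}|R^c_{yy}|\Big)^2+\bar\sigma^4\|PR^cP\|_\HS^2+\bar\sigma^2\max_y|PR^ce_y|^2 ,
\]
where the maximum is over the neighbors of $U$. Apply Lemma 2 with $\lambda=K^{2r}$ to these terms and to $R_{UU}$ and $\tilde R_{UU}$. Outside an event of probability $CK^{-r}$, we obtain $\|R_{UU}-\tilde R_{UU}\|\le CK^{C'r}N_m^{-\vartheta}$ with a numerical constant $C'$. Thus $R_{UU}\approx\tilde R_{UU}$ if $\theta$ is small.

Next, $\tilde R_{UU}=G+\tau^2GT\tilde RTG$, where $T$ here stands for the edges leaving $U$. Condition on the site energies in $U$. By Lemma 2, the $s$--th moment of $\tilde R_{yx}-G_{yx}$ is at most $CS_yS_x$, where $S_y$ is the sum of $|G_{yv}|^s$ over the boundary sites $v$ of $U$. By (\ref{fm}), $\E S_y\le C(Kq)^r$ for $y=x,x'$. Hence $R_{yx}\approx G_{yx}$ for these $y$. Since $\zeta_x^0$ and $u_x^0$ have bounded $s$--th moments and $|G_{xx}|\ge1/(1+|\zeta_x^0|)$, the claim (\ref{local}) follows.

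{\it Step 2: properties of the local quantities.} All the balls $U$ are isomorphic. So the law of the real pair $(\zeta_x^0,u_x^0)$ is the same in both classes. With $G^{(x)}$ denoting the Green function with $x$ removed,
\[
\zeta_x^0=E+\tau^2\sum_{y\sim x}G^{(x)}_{yy},\qquad u_x^0=-\tau G^{(x)}_{x'x'},\qquad G^{(x)}_{yy}=\frac1{V_y-E-\xi_y}.
\]
The variables $V_y,\xi_y$ are independent, and $\E|\xi_y|^s\le\tau^sKq\le\tau^s$. Assumption (\ref{assume}) implies $\tau<1/(eK)$, so $\Prob(|\xi_y|>\frac12)\le(2\tau)^s<1$. Let $E\ge0$. If $|\xi_y|\le\frac12$ and $V_y\le-\frac34$ for all $K+1$ neighbors, then each $G^{(x)}_{yy}$ lies in $[-4,-\frac25]$, and $-\frac12\le\zeta_x^0\le E$. The case $E<0$ is symmetric. Thus there is $p>0$, independent of $m$ and $E$, with
\begin{equation}
\Prob\big(|\zeta_x^0|\le E_0,\ |u_x^0|\ge\tau/3\big)\ge p .
\label{pos}
\end{equation}

The average of $R_{xx}$ over $V_x$ is $h(\zeta_x)$, where
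\[
h(\zeta)=\frac12\int_{-1}^1\frac{dv}{v-\zeta}.
\]
On the real axis we use the boundary value from above. Then $\im h=\pi/2$ on $(-1,1)$, and $|h'(\zeta)|=1/|1-\zeta^2|$. As a function of one $V_y$, the quantity $\zeta_x^0$ is a M\"obius map with derivative at least $\tau^2/(2+|\xi_y|)^2$ in modulus. Hence $\Prob(|\zeta_x^0\pm1|<\epsilon)\le C\epsilon^c$, and all moments of $h(\zeta_x^0)$ are bounded. Also $\im\zeta_x\ge c\sigma\gamma\ge c/N_m$, so $|h(\zeta_x)|\le Cm$. With (\ref{local}) this gives $\E|h(\zeta_x)-h(\zeta_x^0)|^2\le Ce^{-cm}$.

Put $\bar h=\E h(\zeta_x^0)$, so that $|\bar h|\le C$ and $\im\bar h\ge\pi p/2$. We choose
\[
\omega=\sigma\bar h\,(N_m,N_{m+1}).
\]
Let $\langle\cdot\rangle$ denote the average over the sites $x$ of one of the two classes. Each ball meets at most $K^r$ balls centered in the same class. Therefore
\begin{equation}
\E|\langle h(\zeta_x)\rangle-\bar h|^2\le Ce^{-cm}.
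\label{lln}
\end{equation}

{\it Step 3: the first hypothesis.} Let $R^{(x)}$ be the resolvent with $x$ removed, extended by zero. It does not depend on $V_x$, and
\begin{equation}
R-R^{(x)}=\frac{Re_xe_x^TR}{R_{xx}},\qquad \im R_{xx}=\sigma\sum_j\im z_j\,|\Pi_jRe_x|^2 .
\label{rankone}
\end{equation}
Let $g=\langle R_{xx}\rangle$, and let $g^{(x)}$ be the same normalized trace of $R^{(x)}$. By (\ref{rankone}), $|g-g^{(x)}|\le C\gamma^{-2}\im R_{xx}/|R_{xx}|$. The average of $R_{xx}-h(\zeta_x)$ over $V_x$ vanishes. Hence
\[
\big|\E\big[(g-\bar h)^*(R_{xx}-h(\zeta_x))\big]\big|=\big|\E\big[(g-g^{(x)})^*(R_{xx}-h(\zeta_x))\big]\big|\le C\gamma^{-2}.
\]
Averaging over $x$ and using (\ref{lln}) and the Cauchy--Schwarz inequality, we get
\begin{equation}
\E|g-\bar h|^2\le C\varepsilon,\qquad \varepsilon:=\gamma^{-2}+e^{-cm}.
\label{law}
\end{equation}
Since $g$ is holomorphic in $z$, the supremum of $|g-\bar h|^2$ on a compact set is bounded by a constant times its average over a slightly larger one. Also $|\tr\Pi_jM-\omega_j|\le K\gamma|g-\bar h|$. So for any fixed $\Kscr$, the first bound in (\ref{hyp}) holds with $\delta=\delta_m$, except with probability $C\varepsilon\delta_m^{-4}$.

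{\it Step 4: the second hypothesis.} Take $z=\omega$ and put $\Gscr=\|\Pi_1M\Pi_2\|_\HS^2$. For $x$ in class $m$ let
\[
D_x=\sigma\gamma\big(|\Pi_2Re_x|^2+|\Pi_1Re_{x'}|^2\big).
\]
Then $\langle D_x\rangle\le2\Gscr$, and $\E D_x\le C$ by (\ref{rankone}) and Lemma 2. The vector $\varphi=Re_x/R_{xx}$ does not depend on $V_x$, and
\[
Re_{x'}=R^{(x)}e_{x'}+u_xR_{xx}\varphi,\qquad \im\zeta_x=\sigma\sum_jb_j|\Pi_j\varphi|^2 .
\]
Under the average $\E_x$ over $V_x$, the variance of $R_{xx}$ is $\im h(\zeta_x)/\im\zeta_x-|h(\zeta_x)|^2$. Bounding second moments below by variances, we find
\[
\E_xD_x\ge c\min(1,|u_x|^2)\big(\im h(\zeta_x)-|h(\zeta_x)|^2\im\zeta_x\big).
\]
Let $\chi_x$ be the indicator that the event in (\ref{pos}) and the two approximations in (\ref{local}) all hold. It does not depend on $V_x$. For large $m$ we obtain $\E_xD_x\ge c_1\chi_x$, with $c_1>0$ independent of $\Kscr$. As in (\ref{lln}), $\langle\chi_x\rangle\ge p/2$ except with probability $Ce^{-cm}$.

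Removing $x$ changes $M$ by a matrix of rank one and norm at most $C/\gamma$. It therefore changes $\Gscr$ by at most $C/\gamma^2$. Put $c_2=c_1p/8$ and $\Theta=\max(c_2-\Gscr,0)$. Up to an error $C/\gamma^2$, the variable $\Theta$ does not depend on $V_x$. Consequently
\[
2c_2\E\Theta\ge\E\big[\Theta\langle D_x\rangle\big]\ge c_1\E\big[\Theta\langle\chi_x\rangle\big]-C\gamma^{-2}\ge4c_2\E\Theta-C\varepsilon .
\]
Thus $\E\Theta\le C\varepsilon$, and $\Gscr\ge c_2/2$ except with probability $C\varepsilon$.

We now choose $c_0$ from $c_2$ and the bounds on $\bar h$, and take $\Kscr$ from Proposition 1. Both hypotheses hold except with probability $C\varepsilon\delta_m^{-4}\le\delta_m$. Proposition 1, applied conditionally on $H'$, gives (\ref{balance}). \hfill$\Box$
\medskip

To pass to the infinite tree we use the theory of rank--one perturbations~\cite{sw,awbook}. Fix all variables except $V_x$, and write $\langle e_x,(H-z)^{-1}e_x\rangle=1/(V_x-\zeta_x(z))$ for $z\in\C_+$.

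(R1) The average of $\mu_x$ over $V_x$ is at most $\frac12$ times Lebesgue measure. The same holds for $H^L$.

(R2) The singular part of $\mu_x$ is carried by $\{E:\zeta_x(E+i0)=V_x\}$.

(R3) If $(H-E)\psi=e_x$ has a solution in $\ell^2$ for almost every $E$ in an interval, then $\mu_x$ is pure point there for almost every $V_x$. If for almost every such $E$ it has none, then $\mu_x$ has no atoms there for almost every $V_x$.

We also use a theorem of Jak\v si\'c and Last~\cite{jl}. For a fixed self--adjoint operator plus independent site energies with densities, $\mu_x$ and $\mu_y$ are almost surely equivalent, provided the cyclic subspaces of $e_x$ and $e_y$ are almost surely not orthogonal. We apply it conditionally on $W$. Neighbors on the tree have $H_{xy}=\tau\ne0$, so all the measures $\mu_x$ are almost surely equivalent.

{\it Proof of (iii).} Let $\nu_m$ be the average of $\mu_x$ over class $m$, and let $\nu_m^L,\mu^L_x$ be the analogues for $H^L$. In an orthonormal eigenbasis of $H^L$, the vector $\psi$ contributes the weight $J_m(\psi)$ to $\nu_m^L$. The eigenvectors obeying (\ref{balance}) therefore contribute at most $2\delta_m$ to the total variation of $\nu_m^L-\nu_{m+1}^L$.

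Let $\mathcal F_x(E)$ be the event that the conclusion of Proposition 3 fails, for $o=x$ and $Z=0$. This event does not depend on $V_x$, because changing $V_x$ changes $(H^L-E)\psi$ by a multiple of $e_x$. An eigenvector violating (\ref{balance}) forces $\mathcal F_x(E)$ at its eigenvalue, for every $x$. By (R1),
\[
\E\int_I1_{\mathcal F_x(E)}\,\mu_x^L(dE)\le\frac12\int_I\Prob(\mathcal F_x(E))\,dE\le2\delta_m .
\]
We average this over $x$ in each of the two classes and let $L\to\infty$. Total variation on the open interval $I$ is lower semicontinuous under weak limits. Hence, for large $m$,
\begin{equation}
\E\,|\nu_m-\nu_{m+1}|(I)\le6\delta_m .
\label{tv}
\end{equation}
The right side is summable, so $\nu_m$ almost surely converges on $I$ in total variation.

The limit is identified by moments. Since $\|P_mW\|\to0$, the contribution of $W$ to a fixed moment of $\nu_m$ tends to zero. What remains is an average over class $m$ of bounded variables with finite range of dependence. So $\nu_m$ converges weakly, in probability, to a deterministic measure $\nu$. This is the limit, as $r\to\infty$, of the mean spectral measure of $V+\tau T$ at the center of the ball $U$. That measure has density $\frac12\Prob(|\zeta_x^0|<1)$, which is at least $p/2$ on $I$ by (\ref{pos}).

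It follows that a subset of $I$ which is null for all $\nu_m$ is Lebesgue null. Since the $\mu_x$ are equivalent, the absolutely continuous part of each has positive density almost everywhere in $I$. This means that $\im\zeta_x(E+i0)>0$ for $E\in I$ outside a null set. That set does not depend on $V_x$. By (R1) it almost surely has $\mu_x$--measure zero, and by (R2) there is no singular part in $I$. Let $E_0\to1$. \hfill$\Box$

{\it Proof of (ii).} Let $G^{>L}$ be the resolvent of the restriction of $H$ to the classes beyond $L$. For almost every $E\in I$, almost surely, $E$ is an eigenvalue of none of these restrictions, and all matrix elements of $G^{>L}(E+i0)$ exist. Fix such an $E$ and a site $x$. Suppose that $\psi\in\ell^2$ solves $(H-E)\psi=e_x$; we may take it real. For $L$ beyond the class of $x$, the spectral theorem shows that $-\tau G^{>L}(E+i\eta)TP_L\psi$ tends to the outer part of $\psi$ as $\eta\downarrow0$. So the inner part solves $(H^L+Z_L-E)\psi=e_x$, where
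\[
Z_L=-\tau^2P_LT\,\re G^{>L}(E+i0)\,TP_L .
\]
This matrix is independent of $H^L$.

Call $m$ bad if the conclusion of Proposition 3 fails for $L=2m$, $Z=Z_L$ and $o=x$. Since $\delta_m\to0$, Fatou's lemma shows that the bad indices almost surely have lower density zero. Put $w_m=|P_m\psi|^2+|P_{m+1}\psi|^2$. If $m$ is large and neither $m$ nor $m+1$ is bad, then (\ref{balance}) and $K\ge2$ give $w_{m+1}\ge\frac32w_m$. For every large $m$, the equation in class $m+1$ and the identity $|P_{m+1}TP_m\psi|^2=K|P_m\psi|^2$ give $w_{m+1}\ge cw_m$.

Hence $w_m$ is unbounded unless $\psi$ has finite support. Finite support is impossible too: $(H-E)\psi$ would have at least $K$ nonzero entries in the first class beyond the support. So there is no solution in $\ell^2$. Fubini's theorem and (R3) finish the proof. \hfill$\Box$

{\it Proof of (i).} Now let $G=(V+\tau T-E-i0)^{-1}$ on the infinite tree, with $E$ in a bounded interval. The entry $G_{xy}$ is the Cauchy transform of a signed measure. The mean total variation of that measure is bounded by a constant times the energy integral of the fractional moment in (\ref{fm})~\cite[Chap.~7]{awbook}, and so by $Cq^{{\rm dist}(x,y)}$. By the weak $L^1$ inequality for Cauchy transforms, the set where $|G_{xy}|>t$ has measure at most $Cq^{{\rm dist}(x,y)}/t$ with respect to $\Prob\times dE$. Put
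\[
\Gamma_m=\sum_{y\text{ in class }m}\ \sum_x|G_{xy}| .
\]
For large $m$ it follows that
\[
\int\E\,\Gamma_m^{1-1/m}\,dE\le CmN_m\sum_{k\ge0}\big(Kq^{1-1/m}\big)^k\le CmN_m .
\]
Since $N_m^{1/m}=K$, the set where $\Gamma_m>m^{9/4}N_m$ has measure $O(m^{-5/4})$. By the Borel--Cantelli lemma, almost everywhere $\Gamma_m\le m^{9/4}N_m$ for large $m$. Every $\Gamma_m$ is finite by (\ref{fm}).

The entries of $\Xi_m$ are almost surely $O(\sqrt m)$. So $GWP_m$ has norm $O(\gamma_mm^{11/4})=o(1)$ on $\ell^1$. The norm on $\ell^1$ is a supremum over columns, and therefore $GW$ is compact on $\ell^1$. A null vector of $1+GW$ would be an eigenvector of $H$, which is possible only for countably many $E$. For almost every $E$, then, $\psi=(1+GW)^{-1}Ge_x$ lies in $\ell^1\subset\ell^2$ and solves $(H-E)\psi=e_x$. Now (R3) applies. \hfill$\Box$
\medskip

We can now return to the two models from which we started. The theorem supports the view of Ref.~\cite{rwr} that the interaction within classes is decisive. It also shows that, on the tree, far less than a full GOE is needed. A full GOE has $\sigma_m\sim N_m^{-1/2}$, whereas $\sigma_m=m^8/N_m$ already gives absolutely continuous spectrum. For this choice $\|P_mW\|=O(m^8K^{-m/2})$, and $W$ belongs to every Schatten class of index greater than $2$. Dense point spectrum is known to be fragile: a perturbation of rank one can make it singular continuous, for an exceptional set of coupling constants~\cite{dms}. Here the change occurs almost surely and produces absolutely continuous spectrum, which no trace--class perturbation can do.

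The proof also has a relation to the sigma model. The integral $\Zscr$ is a purely bosonic analogue of the generating function, and the factor $\cosh(t/2)^{-\mathcal T}$ in (\ref{integrand}) plays the role of the coupling between neighboring classes. A similar convexity of a determinant in the noncompact variable was used by Spencer and Zirnbauer~\cite{sz}. Concentration of the determinant takes the place of the anticommuting variables.

Several cases remain open. We have not treated bounded $\gamma_m$ beyond the range of (i). Parts (ii) and (iii) do not cover energies outside $(-1,1)$ or a GOE of full strength. The exponent $1/7$ is unlikely to be optimal. Since the conductance between classes is of order $\gamma_m^2$, the criterion of Ref.~\cite{rwr} suggests that $\sum_m\gamma_m^{-2}<\infty$ is the right condition for regular sequences, with singular continuous spectrum for slower divergence. We have not proved this.

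In summary, for a Bethe lattice satisfying (\ref{assume}), localization survives mixing within classes whose matrix elements stay below the level spacing by a factor $m^3$. It is destroyed throughout $(-1,1)$ as soon as their ratio to the level spacing diverges, and a ratio $m^8$ makes the spectrum there purely absolutely continuous.

\end{document}
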